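# The empirical likelihood region and Hotelling's ellipsoid for high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract** At the true mean, the empirical likelihood (EL) ratio is known to be close to Hotelling's T-square statistic. We ask whether the two confidence regions are close when the dimension is $p=o(n)$. Assuming uniformly square-integrable standardized marginals and a consistent sample covariance, we find the asymptotic shape of the EL region: it is Hotelling's ellipsoid, with spikes towards the observations beyond an explicit threshold. For normal data, with $p\to\infty$ and a critical value asymptotic to $p$, there are two transitions. If $p/\sqrt n\to c$, the ratio of the outer radii of the regions tends to $1$ for $c\le1$ and to $(c+1/c)/2$ for $c>1$. If $p^{3/2}/n\to\tau<\infty$, the largest fraction of volume that the EL region can share with a Hotelling ellipsoid tends to $2\Phi(-\tau/\sqrt6)$. The latter is a case of a formula in terms of sample skewness, valid under conditions on the hat matrix. Capping the weights at $2/n$ removes the spikes. Under a further tail condition, it leaves the statistic at the true mean unchanged with probability tending to one.

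## 1 Introduction

In high-dimensional problems a confidence region is seldom inspected directly. It is projected onto contrasts, often chosen after seeing the data, or a function is maximized over it. For these uses its size and shape matter as much as its coverage.

Empirical likelihood (EL; Owen 1990) lets the data determine that shape. Let $X_1,\dots,X_n$ be independent and identically distributed $p$-vectors with mean $\mu_0$ and nonsingular covariance $\Sigma$. Write $\bar X$ for the sample mean and $S=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^{\mathsf T}$. The EL ratio and Hotelling's statistic are

$$\mathrm{EL}_n(\mu)=-2\sup\Big\{\sum_i\log(nw_i):w_i\ge0,\ \sum_iw_i=1,\ \sum_iw_iX_i=\mu\Big\},\tag{1}$$

$$T_n(\mu)=n(\mu-\bar X)^{\mathsf T}S^{-1}(\mu-\bar X).$$

For a critical value $r$, they give the EL region $\{\mathrm{EL}_n\le r\}$ and Hotelling's ellipsoid $\{T_n\le r\}$.

Hjort et al. (2009) and Chen et al. (2009) proved asymptotic normality of $\mathrm{EL}_n(\mu_0)$ for growing $p$, and the latter suggested $p=o(n^{1/2})$ as the best rate. Liu et al. (2013) approached this rate without a linear model for the data. They also found a striking numerical agreement between $\mathrm{EL}_n(\mu_0)$ and $T_n(\mu_0)$, and calibrated the EL by the first two moments of $T_n(\mu_0)$. Recently Shen and Xu (2026) obtained the normal limit for sub-Gaussian data with $p=o\{(n/\log n)^{2/3}\}$. So $n^{1/2}$ is not a barrier to calibration.

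These results concern the single point $\mu_0$. The agreement found by Liu et al. (2013) raises another question: *are the two regions close?* For fixed $p$ they are, and Hall (1990) studied the higher-order differences. Lam (2019) and Duchi et al. (2021) showed that the support function of the EL region is asymptotically a multiple of a standard deviation. The result of Duchi et al. is uniform over classes of functions, but keeps the class and $r$ fixed. We know of no description of the region when $p$ and $r$ grow.

We answer the question in two senses, distance and volume. In distance, $n^{1/2}$ is a barrier after all: for normal data and $r\sim p\to\infty$, the regions separate exactly when $p$ exceeds $\sqrt n$. In volume they stay together longer. For normal data with $p=n^{0.6}$ and $r\sim p$, for example, the EL region shares almost all its volume with a Hotelling ellipsoid. Yet its outer radius is larger by a factor of about $n^{0.1}/2$.

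Section 2 gives the results on shape and volume. Section 3 shows how to remove the spikes, and Sect. 4 contains a discussion. The proofs are in the Appendix.

## 2 Asymptotic results

When $S$ is nonsingular, we use the coordinates

$$x=\sqrt n\,S^{-1/2}(\mu-\bar X),\qquad u_i=n^{-1/2}S^{-1/2}(X_i-\bar X).$$

Then $\sum_iu_i=0$ and $\sum_iu_iu_i^{\mathsf T}=I_p$. The hat matrix has entries $H_{ij}=u_i^{\mathsf T}u_j$, and the leverages $h_i=H_{ii}$ sum to $p$. Hotelling's ellipsoid becomes the ball $B(r)=\{|x|^2\le r\}$. The EL region becomes a convex body $C(r)$ with the origin in its interior. The critical value $r>0$ may depend on the data.

### 2.1 The shape of the region

Define

$$\Lambda_n=\max\big[\{T_n(\mu)/r\}^{1/2}:\mathrm{EL}_n(\mu)\le r\big],\qquad c_n=(r\max_ih_i)^{1/2}.$$

Thus $\Lambda_n$ is the factor by which the ellipsoid must be enlarged to contain the EL region. Its order of magnitude follows from elementary bounds.

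**Proposition 1** *For every sample with $S$ nonsingular and every $r>0$,*

$$\frac nr\big(1-e^{-r/(2n)}\big)c_n\le\Lambda_n\le1+\frac{c_n}2,\qquad c_n\ge(rp/n)^{1/2}.$$

Hence $\Lambda_n\to\infty$ whenever $r\sim p$ and $p/\sqrt n\to\infty$, whatever the data. The effect is present at the sizes $(n,p)=(200,43)$, $(400,58)$ and $(800,72)$ simulated by Liu et al. (2013). The 95% chi-square critical values are $59.3$, $76.8$ and $92.8$. For every sample with $S$ nonsingular, the corresponding EL regions contain points where $T_n$ exceeds $163$, $194$ and $182$.

To obtain the exact shape, put $Z_i=\Sigma^{-1/2}(X_i-\mu_0)$. The law of $Z_i$ may change with $n$. Throughout, $a$ denotes a unit vector.

**Condition (A1)** *The variables $(a^{\mathsf T}Z_1)^2$ are uniformly integrable over $n$ and $a$.*

**Condition (A2)** *The largest eigenvalue of $n^{-1}\sum_iZ_iZ_i^{\mathsf T}$ is at most $1+o_p(1)$.*

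Both conditions hold for normal data when $p=o(n)$ (Davidson and Szarek 2001). For any law, (A2) holds if $p\ge2$ and $\max_i|Z_i|^2\log p=o_p(n)$. This follows from the matrix Chernoff inequality (Tropp 2012) after truncation.

Let $s(a)=\max_{x\in C(r)}a^{\mathsf T}x$ and $M(a)=\max_ia^{\mathsf T}u_i$. Set

$$J(c)=\begin{cases}1,&0\le c\le1,\\ (c+1/c)/2,&c>1,\end{cases}\qquad D(r)=\bigcup_{0\le\beta\le r/2}\big\{B(r-2\beta)+\beta\,\mathrm{conv}(u_1,\dots,u_n)\big\}.$$

**Theorem 1** *Assume (A1), (A2), $p=o(n)$ and $r=o_p(n)$. Then*

$$\sup_a\left|\frac{s(a)}{\sqrt r\,J\{\sqrt r\,M(a)\}}-1\right|=o_p(1).\tag{2}$$

*Equivalently, for each $\varepsilon\in(0,1)$, with probability tending to one,*

$$(1-\varepsilon)D(r)\subset C(r)\subset(1+\varepsilon)D(r).$$

*Moreover, $\Lambda_n=J(c_n)\{1+o_p(1)\}$ and $c_n^2=(r/n)\max_i|Z_i|^2\{1+o_p(1)\}$.*

The mechanism is as follows. Extra weight $\beta/n$ on one observation costs about $2\beta$ in (1), whereas Hotelling's statistic charges quadratically for the resulting shift. Observation $i$ therefore creates a spike once $rh_i>1$. A similar concentration of mass on an extreme point occurs in the one-dimensional problem of Honda and Takemura (2010).

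**Corollary 1** *Let $p\to\infty$, $p=o(n)$ and $r/p\to1$ in probability.*

(i) *For normal data, $\Lambda_n=J(p/\sqrt n)\{1+o_p(1)\}$. Thus $\Lambda_n\to1$ in probability if and only if $\limsup p/\sqrt n\le1$. The EL region shrinks to $\mu_0$ in the distance $|\Sigma^{-1/2}(\mu-\mu_0)|$ if and only if $p=o(n^{2/3})$.*

(ii) *For multivariate $t$ data with fixed degrees of freedom $\nu>2$, suppose that $p\log p=o(n^{1-2/\nu})$. Then $\Lambda_n\to1$ in probability if and only if $p=o(n^{1/2-1/\nu})$.*

Part (ii) gives a meaning to condition (C2) of Liu et al. (2013). When $\Sigma$ is well conditioned and $(\mathrm E|X_1-\mu_0|^q)^{1/q}\asymp\sqrt p$, that condition reads $p=o(n^{1/2-1/q})$. It forces $c_n\to0$ when $r\sim p$. For closeness of the regions, its exponent cannot be improved.

### 2.2 The volume of the region

Thin spikes need not carry any volume. We therefore also consider

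$$\mathcal O_n=\sup_{r'>0}\frac{\mathrm{vol}\{C(r)\cap B(r')\}}{\max[\mathrm{vol}\,C(r),\ \mathrm{vol}\,B(r')]},$$

the best overlap of the EL region with any Hotelling ellipsoid. Its limit depends on

$$\sigma_n^2=\frac23\sum_{i,j}H_{ij}^3+\sum_{i,j}h_iH_{ij}h_j=\frac{2\hat\alpha^{jkl}\hat\alpha^{jkl}+3\hat\alpha^{jkk}\hat\alpha^{jll}}{3n}.$$

Here $\hat\alpha^{jkl}$ are the third moments of the standardized sample $\sqrt n\,u_i$, and repeated indices are summed. The first contraction is the sample skewness of Mardia (1970). The population versions of both contractions enter the calibration of Liu et al. (2013).

**Condition (A3)** $\sum_{i,j}H_{ij}^4=o_p(1)$.

**Condition (A4)** $\sum_ih_i(h_i-p/n)^2=o_p(1)$.

These conditions involve only the observed sample.

**Theorem 2** *Assume (A3), (A4) and $p\to\infty$. If $r/p\to1$ and $\sigma_n\to\sigma\in[0,\infty)$ in probability, with $\sigma$ constant, then $\mathcal O_n\to2\Phi(-\sigma/2)$ in probability.*

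**Corollary 2** *For normal data, let $p\to\infty$, $p^{3/2}/n\to\tau\in[0,\infty)$ and $r/p\to1$ in probability. Then $\mathcal O_n\to2\Phi(-\tau/\sqrt6)$ in probability.*

The loss of overlap is caused by sample skewness, although the population in Corollary 2 is symmetric. A cubic term plays a similar role in the Laplace approximation of posteriors (Katsevich 2023). The difficulty here is that $\Lambda_n$ may diverge, so no quadratic approximation holds uniformly on the region. We expand only in typical directions, and control the others by convexity and spherical isoperimetry.

## 3 A capped empirical likelihood

A recalibration changes only $r$, so it remains subject to Proposition 1. We change the weights instead. Let $\mathrm{EL}_n^*(\mu)$ be defined by (1) with the additional constraints $w_i\le2/n$, and let $C^*(r)$ be its region. This is still a convex program. Range restrictions on weights are familiar in survey calibration (Deville and Särndal 1992).

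**Condition (A5)** *For every $\varepsilon>0$, $n\sup_aP\{a^{\mathsf T}Z_1>\varepsilon(n/p)^{1/2}\}\to0$.*

This holds for normal data if $p\log n=o(n)$. It also holds if $\sup_a\mathrm E|a^{\mathsf T}Z_1|^q$ is bounded and $p=o(n^{1-2/q})$.

**Theorem 3**

(i) *Under the assumptions of Theorem 1, for each $\varepsilon\in(0,1)$ we have $(1-\varepsilon)B(r)\subset C^*(r)\subset(1+\varepsilon)B(r)$ with probability tending to one.*

(ii) *Assume (A1), (A2), (A5), $p\to\infty$ and $p=o(n)$. Then $P\{\mathrm{EL}_n^*(\mu_0)=\mathrm{EL}_n(\mu_0)\}\to1$, and $\mathrm{EL}_n(\mu_0)/p\to1$ in probability.*

(iii) *Under the assumptions of Theorem 2, $\mathrm{vol}\,C^*(r)/\mathrm{vol}\,C(r)\to1$ in probability.*

Under the assumptions of (ii), every calibration has the same asymptotic coverage for the capped and the ordinary EL. Also, any nonrandom $r$ with coverage bounded away from 0 and 1 satisfies $r\sim p$, which justifies our standing choice. For normal data with $\sqrt n\ll p\ll n/\log n$, capping reduces the Mahalanobis radius of the region from about $p^{3/2}/(2n)$ to about $(p/n)^{1/2}$.

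## 4 Discussion

Under the assumptions of Theorem 3(ii), the spikes do not affect the coverage. They matter when one optimizes over the region. Take normal data with $\mu_0=0$, $\Sigma=I_p$, $\sqrt n\ll p\ll n$ and $r\sim p$. Maximizing $|\mu|$ over Hotelling's ellipsoid gives an upper confidence bound of about $2(p/n)^{1/2}$, which tends to zero. The EL region gives about $p^{3/2}/(2n)$, which diverges when $p\gg n^{2/3}$.

Some cases remain open. When $p/n$ has a positive limit, Proposition 1 applies but Theorem 1 does not. Theorem 2 covers neither $\sigma_n\to\infty$ nor leverages too uneven to satisfy (A4). We have not studied by simulation how quickly the limits are approached.

## 5 Appendix

Let $\phi(t)=t-\log(1+t)$. Substituting $t_i=nw_i-1$ in (1) gives $\mathrm{EL}_n(\mu)=2V(x)$, where

$$V(x)=\min\Big\{\sum_i\phi(t_i):t_i>-1,\ \sum_it_i=0,\ \sum_it_iu_i=x\Big\}.$$

For $t>-1$ and $v<1$,

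$$vt\le\phi(t)+\phi(-v),\qquad\phi(-v)\le\frac{v^2}{2(1-v_+)},\qquad\phi(t)\ge\frac{\min(t^2,1)}4.\tag{3}$$

In the first inequality the difference is $\phi(t-v-vt)\ge0$. The second follows from the power series for $v>0$, and from $\phi(t)\le t^2/2$ for $t\ge0$. The third holds because $\phi(t)/t^2$ decreases, $\phi(1)>1/4$, and $\phi$ increases on $(0,\infty)$.

### 5.1 Appendix A: Proofs of Proposition 1, Theorem 1 and Corollary 1

Fix $a$, and put $y_i=a^{\mathsf T}u_i$ and $M=M(a)$. Then $\sum y_i=0$, $\sum y_i^2=1$ and $M>0$. Call $t\in\mathbb R^n$ *admissible* if $\sum t_i=0$ and $\sum\phi(t_i)\le r/2$. Then $s(a)$ is the maximum of $\sum t_iy_i$ over admissible $t$. By (3), for $0<\lambda<1/M$,

$$s(a)\le\frac r{2\lambda}+\frac\lambda2\sum_i\frac{y_i^2}{1-\lambda(y_i)_+}.\tag{4}$$

*Proof of Proposition 1* Taking $1/\lambda=M+r^{-1/2}$ in (4), as in the proof of Bernstein's inequality, gives $s(a)\le\sqrt r+rM/2$. Since $M\le\max_i|u_i|$, the upper bound follows.

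For the lower bound, take $\beta=n(1-e^{-r/(2n)})$ and $nw_i=1-\beta/n+\beta1(i=j)$. Then $-\sum\log(nw_i)\le-n\log(1-\beta/n)=r/2$, so $\beta u_j\in C(r)$. Choose $j$ with the largest leverage, which is at least $p/n$. □

Let $s^*$ be the support function of $C^*(r)$, and define

$$\omega=\omega(\eta)=\sup_a\sum_iy_i^2\,1(|y_i|>\eta/\sqrt r).$$

**Lemma 1** *If $0<\eta<1/2$ and $r\le4\eta n$, then for all $a$,*

$$(1-2\eta)^2(1-\omega)\le\frac{s(a)}{\sqrt rJ(\sqrt rM)}\le\frac1{1-\eta}+\frac\omega\eta,$$

$$(1-2\eta)(1-\omega)\le\frac{s^*(a)}{\sqrt r}\le\frac1{1-\eta}+\omega.$$

*Proof* Put $\lambda_0=\min(\sqrt r,1/M)$ and $\beta=(r-\lambda_0^2)/2$. Then

$$\frac r{2\lambda_0}+\frac{\lambda_0}2=\lambda_0+\beta M=\sqrt rJ(\sqrt rM).$$

Take $\lambda=(1-\eta)\lambda_0$ in (4). The denominators there are at least $1-\eta$ when $|y_i|\le\eta/\sqrt r$, and at least $\eta$ otherwise. This gives the upper bound for $s$.

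For the lower bound, let $\tilde y_i=y_i1(|y_i|\le\eta/\sqrt r)$ and $t_i=\lambda_0(\tilde y_i-n^{-1}\sum_k\tilde y_k)$. Then $|t_i|\le2\eta$ and $\sum t_i^2\le\lambda_0^2$, so that

$$\sum\phi(t_i)\le\frac{\lambda_0^2}{2(1-2\eta)},\qquad\sum t_iy_i\ge\lambda_0(1-\omega).\tag{5}$$

Choose $j$ with $y_j=M$, and define $1+t_i'=(1-\beta/n)(1+t_i)+\beta1(i=j)$. We have $\sum t_i'=0$ and $\beta/n\le2\eta$. Hence

$$\sum\phi(t_i')\le\sum\phi(t_i)-n\log(1-\beta/n)\le\frac{\lambda_0^2/2+\beta}{1-2\eta}=\frac r{2(1-2\eta)}.$$

By convexity, $(1-2\eta)t'$ is admissible. Also

$$\sum t_i'y_i=(1-\beta/n)\sum t_iy_i+\beta M\ge(1-2\eta)(1-\omega)(\lambda_0+\beta M),$$

which proves the lower bound for $s$.

The cap means $t_i\le1$. Inequalities (5) remain valid with $\sqrt r$ in place of $\lambda_0$, and then $(1-2\eta)t$ is admissible and obeys the cap. This gives the lower bound for $s^*$.

For the upper bound, apply (3) with $v=\sqrt r\,y_i$ when $|y_i|\le\eta/\sqrt r$. For the other indices use $vt_i\le t_i^2/4+v^2\le\phi(t_i)+v^2$. Summing gives $\sqrt r\,s^*(a)\le r/2+r/\{2(1-\eta)\}+r\omega$. □

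An affine change of the data changes the $u_i$ only by a common orthogonal transformation. In probabilistic arguments we may therefore take $X_i=Z_i$.

**Lemma 2** *Under the assumptions of Theorem 1, with $X_i=Z_i$, we have $\|S-I_p\|=o_p(1)$ and $\omega(\eta)=o_p(1)$ for each $\eta>0$.*

*Proof* For $L\ge1$, let $\varepsilon_L=\sup_{n,a}\mathrm E\{(a^{\mathsf T}Z_1)^2-L^2\}_+$. By (A1), $\varepsilon_L\to0$ as $L\to\infty$. The function $q_L(v)=\min(v^2,L^2)$ is $2L$-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand 1991, Theorem 4.12) give

$$\mathrm E\sup_a\Big|n^{-1}\sum_iq_L(a^{\mathsf T}Z_i)-\mathrm Eq_L(a^{\mathsf T}Z_1)\Big|\le8L(p/n)^{1/2}.$$

Consequently,

$$\inf_an^{-1}\sum_iq_L(a^{\mathsf T}Z_i)\ge1-\varepsilon_L-o_p(1).\tag{6}$$

Together with (A2) and $\mathrm E|\bar Z|^2=p/n$, this proves $\|S-I_p\|=o_p(1)$. Subtracting (6) from the bound in (A2) also gives

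$$\sup_an^{-1}\sum_i\{(a^{\mathsf T}Z_i)^2-L^2\}_+\le\varepsilon_L+o_p(1).$$

With probability tending to one, $|\bar Z|\le1$, $\|S^{-1/2}\|\le2$ and $\eta(n/r)^{1/2}>6L$. On this event $\sqrt n|y_i|\le2(|b^{\mathsf T}Z_i|+1)$, where $b$ is the direction of $S^{-1/2}a$. If $|y_i|>\eta/\sqrt r$, it follows that $|b^{\mathsf T}Z_i|>2L$ and $ny_i^2\le12\{(b^{\mathsf T}Z_i)^2-L^2\}_+$. Thus $\omega\le12\varepsilon_L+o_p(1)$. Let $L\to\infty$. □

*Proof of Theorem 1* Lemmas 1 and 2 give (2), since $\eta$ is arbitrary. The set $D(r)$ is compact, and it is convex because $(r-2\beta)^{1/2}$ is concave in $\beta$. Its support function is

$$\max_{0\le\beta\le r/2}\{(r-2\beta)^{1/2}+\beta M\}=\sqrt rJ(\sqrt rM),$$

so (2) is equivalent to the inclusions. Maximizing over $a$ gives the formula for $\Lambda_n$.

Finally, $\|S-I_p\|=o_p(1)$ gives $(n\max h_i)^{1/2}=\{1+o_p(1)\}\max|Z_i-\bar Z|$. As $\bar Z=o_p(1)$ in norm and $n\max h_i\ge1$, the formula for $c_n$ follows. □

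*Proof of Corollary 1* (i) We have $|Z_1|\le\max_i|Z_i|\le\sqrt p+(2\log n)^{1/2}+O_p(1)$. Along subsequences with $p\ge\log^2n$, this gives $c_n=(p/\sqrt n)\{1+o_p(1)\}$. Along those with $p<\log^2n$, both $c_n$ and $p/\sqrt n$ tend to zero. Since $J(c)$ is nondecreasing and $J(c)/c$ is nonincreasing, the formula for $\Lambda_n$ follows.

The Mahalanobis radius of the region about $\bar X$ is thus $(p/n)^{1/2}J(p/\sqrt n)\{1+o_p(1)\}$. It tends to zero exactly when $p^{3/2}/n\to0$, while $|\bar Z|=o_p(1)$ in all cases.

(ii) Write $Z_1=\{(\nu-2)/W\}^{1/2}g$, with $W\sim\chi^2_\nu$ and $g\sim N(0,I_p)$ independent. Condition (A1) is clear. The ratio $P(W<v)/v^{\nu/2}$ is bounded and has a positive limit as $v\to0$. Also $|g|^2/p\to1$, with all moments bounded. Hence $nP(|Z_1|^2>vpn^{2/\nu})\to kv^{-\nu/2}$ for some $k>0$.

So $\max|Z_i|^2/(pn^{2/\nu})$ has a Fréchet limit, and (A2) holds. Therefore $c_n/(pn^{1/\nu-1/2})$ converges in law to a positive variable with unbounded support. It follows that $J(c_n)\to1$ in probability exactly when $pn^{1/\nu-1/2}\to0$. □

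### 5.2 Appendix B: Proofs of Theorem 2 and Corollary 2

By passing to almost surely convergent subsequences, we may treat the $u_i$ and $r$ as nonrandom. Probabilities now refer to $g\sim N(0,I_p)$ and its direction $\theta=g/|g|$. The letter $K$ denotes absolute constants. Put $\kappa=p/n$ and $h_*=\max h_i$. By (A3), $\sum h_i^4\to0$, so $h_*\to0$ and $\kappa\to0$.

We use the following standard facts (Janson 1997; Ledoux 2001).

- The Poincaré inequalities: $\mathrm{Var}\,G(g)\le\mathrm E|\nabla G(g)|^2$ and $\mathrm{Var}\,G(R\theta)\le R^2(p-1)^{-1}\mathrm E|\nabla G(R\theta)|^2$.
- For polynomials in $g$ of bounded degree, all $L^q$ norms, $1\le q<\infty$, are equivalent with constants free of $p$.
- Lévy's inequality: if a closed subset of the sphere has at least the measure of a cap, then the same is true of their geodesic $\varepsilon$-neighbourhoods.

Let $U$ be the matrix with rows $u_i^{\mathsf T}$, and let $\Pi=UU^{\mathsf T}+\mathbf1\mathbf1^{\mathsf T}/n$, an orthogonal projection. Powers and products of vectors are taken coordinatewise. For $x\in\mathbb R^p$ define

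$$z=Ux,\qquad m=|x|^2/n,\qquad f(x)=\tfrac13\sum_iz_i^3,$$

$$d_2=\Pi(z^2-m\mathbf1)=U\nabla f(x),\qquad d_3=\Pi(z^3-3mz),$$

$$\Delta(x)=|z^4|+|d_3|+\big(\|z\|_\infty+\|z\|_\infty^3+h_*^{1/2}|\nabla f|\big)|\nabla f|.$$

Write $\Delta_\theta=\Delta(\sqrt p\,\theta)$. Each term of $\Delta$ is homogeneous of degree 3, 4 or 5. Hence $\Delta(\ell\theta)\le32\Delta_\theta$ for $0\le\ell\le2\sqrt p$.

**Lemma 3** *At $x=\sqrt p\,\theta$, we have $f\to N(0,\sigma^2)$ in law, $|\nabla f|\le\sqrt3\,\sigma+o_p(1)$ and $\|z\|_\infty=o_p(1)$. Moreover, $\mathrm E\Delta_\theta^2\to0$.*

*Proof* We first take $x=g$, so that $z\sim N(0,H)$. The Gaussian moment formulas give $\mathrm Ef=0$, $\mathrm{Var}f=\sigma_n^2$ and

$$\mathrm E|\nabla f|^2=\sum h_iH_{ij}h_j+2\sum H_{ij}^3\le3\sigma_n^2.$$

Here both sums are nonnegative, being squared norms. Hence all moments of $|\nabla f|$ are bounded.

Next, $\nabla^2f=2U^{\mathsf T}\mathrm{diag}(z)U$ has norm at most $2\|z\|_\infty$, and

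$$\mathrm E\|z\|_\infty^8\le\mathrm E|z^4|^2=105\sum h_i^4\to0.$$

The Poincaré inequality gives $\mathrm{Var}|\nabla f|\to0$, and so the stated bound on $|\nabla f|$. By Theorem 2.2 of Chatterjee (2009), the total variation distance between $f(g)$ and $N(0,\sigma_n^2)$ is at most

$$2\sqrt5\,\sigma_n^{-2}(\mathrm E|\nabla f|^4)^{1/4}(\mathrm E\|\nabla^2f\|^4)^{1/4}.$$

This tends to zero if $\sigma>0$. If $\sigma=0$, then $f(g)\to0$ in $L^2$.

For $d_3$, let $h=(h_i)$ and write

$$z^3-3mz=(z^3-3hz)+3(h-\kappa\mathbf1)z+3(\kappa-m)z.$$

After projection by $\Pi$, the three terms have mean squared norms at most

$$6\sum H_{ij}^4+\frac6n\sum H_{ij}^3,\qquad9\sum h_i(h_i-\kappa)^2,\qquad K\kappa^2.$$

All three tend to zero. Hölder's inequality handles the remaining terms of $\Delta$, so $\mathrm E\Delta(g)^2\to0$.

The statements pass to $\sqrt p\,\theta$ by homogeneity. Indeed, $|g|/\sqrt p\to1$, $|g|$ is independent of $\theta$, and $\mathrm E|g|^k\ge p^{k/2}$ for $k\ge2$. □

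Let $\tilde\phi$ equal $\phi$ on $[-1/2,1/2]$, and extend it as a $C^2$ function with constant second derivative on each side. Then $4/9\le\tilde\phi''\le4$ and $|\tilde\phi''(t)-1|\le K|t|$. Define

$$\tilde V(x)=\min\Big\{\sum\tilde\phi(t_i):\Pi t=Ux\Big\},$$

with unique minimizer $t^*(x)$. The linear constraints are those defining $V$. The function $\tilde V$ is convex and continuously differentiable, and

$$\tfrac29|x|^2\le\tilde V(x)\le2|x|^2,\qquad(I-\Pi)\tilde\phi'(t^*)=0,\qquad\nabla\tilde V=U^{\mathsf T}\tilde\phi'(t^*).$$

**Lemma 4** *For all $x$,*

$$|\nabla\tilde V(x)-(1-m)x+\nabla f(x)|\le K\Delta(x).\tag{7}$$

*Also, $\sup_{0\le\ell\le2\sqrt p}\|t^*(\ell\theta)\|_\infty=o_p(1)$.*

*Proof* Put

$$t^\circ=z+(z^2-m\mathbf1)+(z^3-3mz),\qquad t=t^\circ-d_2-d_3.$$

Then $\Pi t=z$. Let $\zeta_i=|z_i|+\sqrt m$. Near zero, $\tilde\phi'(v)=v-v^2+v^3+O(v^4)$. Substituting $v=t_i^\circ$, the terms $z_i^2$ and $z_i^3$ cancel, and we obtain

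$$|\tilde\phi'(t_i^\circ)-(1-m)z_i+m|\le K\zeta_i^4.$$

This also holds when $\zeta_i$ is bounded away from zero, since $|\tilde\phi'(v)|\le4|v|$. Further,

$$|\tilde\phi'(t_i)-\tilde\phi'(t_i^\circ)+d_{2i}|\le4|d_{3i}|+K(|t_i^\circ|+|d_{2i}|)|d_{2i}|.$$

Now $nm^4\le|z^4|^2$ and $\|t^\circ\|_\infty\le K(\|z\|_\infty+\|z\|_\infty^3)$. Also $|d_2|=|\nabla f|$ and $\|d_2\|_\infty\le h_*^{1/2}|\nabla f|$. Combining these bounds,

$$\big|\tilde\phi'(t)-\{(1-m)z-m\mathbf1-d_2\}\big|\le K\Delta.\tag{8}$$

The vector in braces lies in the range of $\Pi$, whereas $\Pi(t-t^*)=0$. Strong convexity therefore gives

$$\tfrac49|t-t^*|^2\le(t-t^*)^{\mathsf T}\{\tilde\phi'(t)-\tilde\phi'(t^*)\}\le K\Delta|t-t^*|.$$

Thus $|t-t^*|\le K\Delta$, and (8) holds with $t^*$ in place of $t$. Applying $U^{\mathsf T}$ proves (7). Finally,

$$\|t^*\|_\infty\le\|t^\circ\|_\infty+h_*^{1/2}|\nabla f|+K\Delta,$$

and the last assertion follows from Lemma 3 and homogeneity. □

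Let $\rho(\theta)=\max\{\ell:\ell\theta\in C(r)\}$. Define $R$ by $\mathrm E\tilde V(R\theta)=r/2$, and put $F=p\log\{\rho(\theta)/R\}$.

**Lemma 5** *We have $F\to N(0,\sigma^2)$ in law. With probability tending to one, $\rho(\theta)\theta\in C^*(r)$, and $C(r)$ has an outer normal at this point whose angle with $\theta$ is at most $(2\sigma+1)/\sqrt p$.*

*Proof* Define $\tilde\rho$ by $\tilde V(\tilde\rho\theta)=r/2$. Both $R^2$ and $\tilde\rho^2$ lie in $[r/4,9r/4]$, so $R,\tilde\rho\le2\sqrt p$ for large $n$.

By (7), the function $G(x)=\tilde V(x)-|x|^2/2+|x|^4/(4n)+f(x)$ satisfies $|\nabla G|\le K\Delta$. The spherical Poincaré inequality and Lemma 3 give $\mathrm{Var}\,G(R\theta)\to0$. Since $f$ is odd, it follows that

$$\tilde V(R\theta)=r/2-f(R\theta)+o_p(1).\tag{9}$$

Again by (7), uniformly in $0\le\ell\le2\sqrt p$,

$$\frac d{d\ell}\tilde V(\ell\theta)=\ell+o_p(\sqrt p).$$

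Integrating shows that $R^2/p\to1$ and $\tilde\rho^2/p\to1$ in probability. The mean value theorem and (9) then give

$$\sqrt p\,(\tilde\rho-R)=f(\sqrt p\,\theta)+o_p(1).$$

Hence $p\log(\tilde\rho/R)\to N(0,\sigma^2)$.

With probability tending to one, $\|t^*(\tilde\rho\theta)\|_\infty<1/2$. On this event $t^*$ obeys the cap and satisfies the optimality conditions for $V$. Thus $V(\tilde\rho\theta)=r/2$, so $\rho=\tilde\rho$, and $\nabla\tilde V(\rho\theta)$ is a subgradient of $V$ there. By (7), its radial component is $\sqrt p\{1+o_p(1)\}$. Its tangential component has norm at most $\sqrt3\,\sigma+o_p(1)$. This proves the bound on the angle. □

The next lemma shows that the exceptional directions carry a negligible share of the volume.

**Lemma 6** $\lim_{k\to\infty}\limsup_n\mathrm E\{e^F1(F>k)\}=0$.

*Proof* Put $b=2\sigma+1$ and $\eta=p^{-1/2}$. The latitude $\psi=\arcsin\theta_1$ has density at most $\sqrt p\cos^{p-2}\psi$ on $(-\pi/2,\pi/2)$, and $\psi/\eta\to N(0,1)$.

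Let $A$ be the closed set of directions $\theta$ for which $F\le k_0$ and some outer normal at $\rho(\theta)\theta$ makes an angle at most $b\eta$ with $\theta$. By Lemma 5, we can fix $k_0$ so that $P(A)\ge P\{\psi\le(b+1)\eta\}$ for all large $n$. Let $\delta$ be the geodesic distance from $\theta$ to $A$, and let $\chi=\psi-\eta$. By Lévy's inequality, $\delta+b\eta$ is stochastically at most $\max(\chi,b\eta)$. In particular, it is less than $\pi/2$.

Let $\theta'$ be a nearest point of $A$ to $\theta$, with corresponding unit normal $v$. Convexity gives

$$\rho(\theta)\cos(\delta+b\eta)\le\rho(\theta)\theta^{\mathsf T}v\le\rho(\theta')\theta'^{\mathsf T}v\le\rho(\theta').$$

So $e^F$ is stochastically at most $e^{k_0}\cos^{-p}\{\max(\chi,b\eta)\}$.

Fix $L\ge b$. On $\{\chi\le L\eta\}$, this dominating variable is at most $e^{k_0}\cos^{-p}(L\eta)$, which tends to $e^{k_0+L^2/2}$. For $\chi>0$,

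$$\cos\psi=\cos(\chi+\eta)\le\cos\chi\,\exp(-\sin\eta\tan\chi).$$

For large $p$ we have $(p-2)\sin\eta\ge\sqrt p/2$. The substitution $y=\tan\chi$ then yields

$$\mathrm E\{\cos^{-p}\chi\;1(\chi>L\eta)\}\le\sqrt p\int_{L\eta}^\infty e^{-\sqrt p\,y/2}\,dy=2e^{-L/2}.$$

Since $L$ is arbitrary, the lemma follows. □

*Proof of Theorem 2* In polar coordinates, $\mathrm{vol}\,C(r)/\mathrm{vol}\,B(R^2)=\mathrm Ee^F$. By Lemmas 5 and 6, this tends to $e^{\sigma^2/2}$. Put $W=e^F/\mathrm Ee^F$. If $B(r')$ has $k$ times the volume of $C(r)$, the ratio defining $\mathcal O_n$ equals $\mathrm E\min(W,k)/\max(1,k)$. This is largest at $k=1$. Therefore, with $N$ standard normal,

$$\mathcal O_n=\mathrm E\min(W,1)\to\mathrm E\min(e^{\sigma N-\sigma^2/2},1)=2\Phi(-\sigma/2).\qquad□$$

*Proof of Corollary 2* Expectations now refer to the data. The matrix $H$ projects onto a uniformly distributed $p$-dimensional subspace of $\mathbf1^\perp$. Hence $h_i$ is $1-1/n$ times a $\mathrm{Beta}\{p/2,(n-1-p)/2\}$ variable. This gives $\mathrm Eh_i=\kappa$, $\mathrm{Var}\,h_i\le2p/n^2$ and $\mathrm Eh_i^4\le K\kappa^4$.

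Thus $\sum(h_i-\kappa)^2=o_p(1)$, which implies (A4). Since $H\mathbf1=0$ and $\sum(h_i-\kappa)=0$, it also implies

$$\sum h_iH_{ij}h_j=o_p(1),\qquad\sum h_i^3=n\kappa^3+o_p(1)=\tau^2+o_p(1).$$

Moreover, $\mathrm E\sum h_i^4\le Kn\kappa^4\to0$.

It remains to treat the off-diagonal entries. The law of $H$ is invariant under orthogonal maps fixing $\mathbf1$ and the first coordinate vector. So, given $h_1$,

$$(H_{1j})_{j\ge2}=-\frac{h_1}{n-1}\mathbf1+\varrho\,\xi,\qquad\varrho^2\le h_1,$$

where $\xi$ is uniform on the unit sphere of $\mathbf1^\perp\subset\mathbb R^{n-1}$.

Write $\xi=\tilde g/|\tilde g|$, where $\tilde g$ is normal with covariance $Q=I-\mathbf1\mathbf1^{\mathsf T}/(n-1)$. Then $\mathrm E(\sum\tilde g_j^3)^2=6\sum Q_{jk}^3\le6n$ and $\mathrm E\sum\tilde g_j^4\le3n$. Since $\xi$ and $|\tilde g|$ are independent, $\mathrm E|\sum\xi_j^3|\le K/n$ and $\mathrm E\sum\xi_j^4\le K/n$. Using $\sum\xi_j=0$ and summing over the rows, we get

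$$\mathrm E\Big|\sum_{i\ne j}H_{ij}^3\Big|\le K\kappa^{3/2},\qquad\mathrm E\sum_{i\ne j}H_{ij}^4\le K\kappa^2.$$

Hence (A3) holds and $\sigma_n^2\to2\tau^2/3$ in probability. Theorem 2 applies. □

### 5.3 Appendix C: Proof of Theorem 3

Part (i) follows from Lemmas 1 and 2. For (iii), the segment from $0$ to $\rho(\theta)\theta$ lies in $C^*(r)$ outside a set of directions of vanishing measure, by Lemma 5. By Lemma 6, those directions contribute $o(1)$ to $\mathrm Ee^F$.

For (ii), take $X_i=Z_i$ and $\mu_0=0$, and write

$$n|\bar Z|^2=n^{-1}\sum_i|Z_i|^2+n^{-1}\sum_{i\ne j}Z_i^{\mathsf T}Z_j.$$

By (A1), $|Z_1|^2/p$ is uniformly integrable with mean one, so the first term is $p\{1+o_p(1)\}$. The second has mean zero and variance at most $2p$. With Lemma 2, this gives $T_n(\mu_0)/p\to1$ in probability.

We bound the weights by a leave-one-out argument. Shen and Xu (2026) use leave-one-out arguments for sub-Gaussian data; here only a one-sided bound is needed, and it follows from monotonicity. For $i=0,1,\dots,n$, let

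$$\mathcal L_i(\lambda)=\sum_{1\le j\le n,\ j\ne i}\log(1+\lambda^{\mathsf T}Z_j),$$

with the value $-\infty$ outside its domain. Thus $\mathcal L_0$ uses the whole sample.

Fix $L$ with $\varepsilon_L<1/4$. By (A2), $\max|Z_i|^2\le2n$ with probability tending to one. Together with (6) and the limit of $n|\bar Z|^2/p$, this shows that, with probability tending to one, simultaneously for all $i$,

$$\inf_a\sum_{j\ne i}q_L(a^{\mathsf T}Z_j)\ge n/2,\qquad\Big|\sum_{j\ne i}Z_j\Big|\le3(np)^{1/2}.$$

Put $\ell=25(p/n)^{1/2}$, which is at most $1/L$ for large $n$. On this event, the last inequality in (3) gives, for all $|\lambda|=\ell$,

$$\mathcal L_i(\lambda)\le3\ell(np)^{1/2}-n\ell^2/8<0=\mathcal L_i(0).$$

Let $\lambda_i$ be the maximizer of $\mathcal L_i$ over $\{|\lambda|\le\ell\}$ with the smallest norm. On the same event, concavity makes it a global maximizer. For $i\ge1$, $\lambda_i$ is independent of $Z_i$. Hence, by (A5),

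$$P\big(\min_{i\ge1}\lambda_i^{\mathsf T}Z_i<-1/2\big)\le n\sup_aP\{a^{\mathsf T}Z_1>1/(2\ell)\}\to0.$$

Outside these exceptional events, $\mathcal L_0(\lambda_0)\ge\mathcal L_0(\lambda_i)>-\infty$ and $\mathcal L_i(\lambda_i)\ge\mathcal L_i(\lambda_0)$. Combining the two gives

$$\log(1+\lambda_0^{\mathsf T}Z_i)\ge\log(1+\lambda_i^{\mathsf T}Z_i)\ge-\log2.$$

The optimal EL weights $w_i=\{n(1+\lambda_0^{\mathsf T}Z_i)\}^{-1}$ are therefore at most $2/n$, and $\mathrm{EL}_n^*(\mu_0)=\mathrm{EL}_n(\mu_0)$.

Finally, apply (i) with $r=(1\pm\varepsilon)p$. Since $T_n(\mu_0)/p\to1$, we obtain $\mathrm{EL}_n^*(\mu_0)/p\to1$ in probability, and hence the same limit for $\mathrm{EL}_n(\mu_0)/p$. □
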